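# Exact and approximate identification of mediational effects of longitudinal modified treatment policies under unmeasured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert et al. (2025) identify interventional mediation effects of longitudinal modified treatment policies under a strong form of sequential exchangeability. We extend their theorem to arbitrary patterns of unmeasured confounding. Each measured variable receives a coefficient in $[0,1]$ for its dependence on hidden variables. The error of their formula is then at most a sum of products of these coefficients, taken over collider paths from a variable that the intervention alters to a later variable that it reads. The bound holds for general state spaces, and it is attained for single paths of every length. Under regularity conditions, and for all outcome regressions outside finitely many hyperplanes, we also determine the width of the identified set up to constant factors, uniformly in the strength of confounding. This yields a necessary and sufficient condition for point identification. With $\tau$ timepoints, sparse confounding of small strength $\varepsilon$, and at least $\kappa$ variables on each such path, the error is $O(\sqrt{\tau}\,\varepsilon^\kappa)$, and neither exponent can be improved.

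## 1 Introduction

Mediation analysis asks how much of the effect of a treatment is transmitted by an intermediate variable. When treatments, mediators and confounders vary over time, a common target is the interventional effect, in which the mediator trajectory is drawn from its distribution under a reference treatment (VanderWeele and Tchetgen Tchetgen, 2017; Díaz et al., 2023b). Gilbert et al. (2025) extended these effects to longitudinal modified treatment policies (LMTPs), which set treatment as a function of its natural value (Richardson and Robins, 2013; Young et al., 2014; Díaz et al., 2023a).

Their Theorem 1 identifies the effects by sequential regression. It assumes that, given the past, the error term of each treatment is independent of all later errors, and that of each mediator is independent of the later errors of non-mediators. Díaz et al. (2026) have since treated total effects of policies that also depend on earlier natural values, under the same kind of assumption on treatment. The assumption is demanding. An unrecorded clinician preference that affects treatment on two days already violates it.

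Two lines of work address unmeasured confounding. Graphical theory decides whether an effect is identified in a hidden-variable diagram (Tian and Pearl, 2002; Shpitser and Pearl, 2006). It includes complete algorithms for unrestricted policies (Shpitser and Sherman, 2018) and for shift interventions (Sani et al., 2020), but does not say how large the error is when identification fails. Sensitivity analysis bounds that error by limiting the confounding of the intervened variables (Rosenbaum, 2002; Ding and VanderWeele, 2016; Frauen et al., 2023; Tan, 2025). Those bounds are not designed to exploit a network of independent hidden variables. Such structure matters: bias passing through a collider is known to be of smaller order in small binary and linear models (Greenland, 2003; Ding and Miratrix, 2015).

We give a nonparametric result that answers both questions. Theorem 1 bounds the error of the formula of Gilbert et al. by a path rule resembling that of Wright (1921). Their identification result corresponds to the case with no paths to sum over. Theorem 2 gives a lower bound of the same order at a fixed observed distribution, so no other formula can have an error of smaller order there. Corollary 1 replaces exchangeability by a condition that is necessary and sufficient. We are not aware of an earlier bound of this form, even for total effects.

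The proofs borrow three ideas. The first is a classical inequality, known in epidemiology from Yanagawa (1984), which is also a sharp form of Birkhoff's contraction theorem (Birkhoff, 1957; Cohen and Fausti, 2023). The second is the self-avoiding-walk recursion of Weitz (2006). The third is the parity construction of Shpitser and Pearl (2006).

Section 2 defines the model, Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the supplement.

## 2 Model setup

### 2.1 Notation

The observation is $X=(L_1,A_1,Z_1,M_1,\dots,A_\tau,Z_\tau,M_\tau,Y)\sim\mathsf P$, with treatments $A_t$, mediators $M_t$, covariates $L_t$ and $Z_t$, and outcome $Y=L_{\tau+1}$. We number these variables $X_1,\dots,X_K$ in time order and call their indices *nodes*. A vector of covariates may be split into several nodes.

Each $X_v$ takes values in a standard Borel space with a reference probability measure $\rho_v$. Mediators take finitely many values, each with positive reference probability. We write $X_{<v}$ for the history of node $v$, and $p_v(x\mid h)$ for the observed conditional density of $X_v$ given $X_{<v}=h$. The law of all variables other than $Y$ is the *design*. The outcome regression is $\bar y(h)=\mathsf E[Y\mid X_{<K}=h]$.

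### 2.2 Structural equation model and definition of causal effects

As in Gilbert et al., each variable may depend on its whole history. There are also finitely many independent hidden variables. A *diagram* specifies which nodes each of them affects, and $U_v$ denotes the hidden parents of $v$. Thus
$$X_v=f_v(X_{<v},U_v,\zeta_v),$$
where the private errors $\zeta_v$ are independent of each other and of the hidden variables. We assume that $f_v(h,u,\zeta_v)$ has a jointly measurable density $k_v(x\mid h,u)$ with respect to $\rho_v$.

The model has *strength at most* $\Gamma=(\Gamma_1,\dots,\Gamma_K)\in[1,\infty]^K$ if
$$k_v(x\mid h,u)\le\Gamma_v\,k_v(x\mid h,u')\qquad\text{for all }v,x,h,u,u'.$$
The value $\Gamma_v=\infty$ imposes no restriction. The *coefficient* of node $v$ is
$$\varepsilon_v=\frac{\Gamma_v-1}{\Gamma_v+1}\in[0,1].$$

A *regime* visits the nodes in order and assigns a value $B_v$ to each. The natural value at $v$ is $N_v=f_v(B_{<v},U_v,\zeta_v)$. Depending on its record $R_{<v}$, the regime either *reads* this value and records $R_v=N_v$, or *discards* it and records a blank, $R_v=\dagger$. The assigned value $B_v$ is a known measurable function of $R_{\le v}$. Node $v$ is *altered* if $R_v\ne B_v$, so a discarded node counts as altered. Covariates and the outcome are always read and never altered.

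This description allows policies that depend on earlier natural values. We call a policy *contemporaneous* if it has the form $B_v=\mathsf d_v(N_v,B_{<v})$ used by Gilbert et al. Such a policy is taken to discard $N_v$ exactly when $\mathsf d_v(\cdot,B_{<v})$ is $\rho_v$-almost everywhere constant.

Fix two LMTPs $\mathsf d'$ and $\mathsf d^\star$. They define two kinds of regime.

- The *donor* regime $\mathsf d^\star$ leaves the mediators unaltered and stops after $M_\tau$. Let $\lambda(\bar m)$ be the probability that it produces the mediator trajectory $\bar m$.
- The *recipient* regime $(\mathsf d',\bar m)$ follows $\mathsf d'$, discards the natural mediators, and assigns $\bar m$. Let $\varphi(\bar m)$ be its mean outcome.

Treatments in the recipient regime respond to the assigned mediators, as they do in the proof of Gilbert et al. The target is
$$\theta=\theta(\mathsf d',\mathsf d^\star)=\mathsf E[Y(\bar A^{\mathsf d'},\bar J(\bar A^{\mathsf d^\star}))]=\sum_{\bar m}\varphi(\bar m)\lambda(\bar m),$$
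where $\bar J(\bar A^{\mathsf d^\star})$ is an independent draw from $\lambda$. Interventional direct and indirect effects are differences of two such parameters.

## 3 Identification of interventional mediation effects

### 3.1 Assumptions and the path rule

For a regime $e$, let $\mathsf G^e$ be the law of the record when every natural value is drawn from $p_v(\cdot\mid B_{<v})$. This is the extended g-formula. Let $\varphi^g$, $\lambda^g$ and $\theta^g=\sum_{\bar m}\varphi^g(\bar m)\lambda^g(\bar m)$ be the quantities computed from these laws. For contemporaneous policies, iterated expectation shows that $\theta^g$ is the sequential regression formula in Theorem 1 of Gilbert et al.

**Assumption 1 (Positivity).** Let $e$ be the donor regime, or a recipient regime with $\lambda^g(\bar m)>0$. For each node $v$ that it visits, the law of $B_{<v}$ under $\mathsf G^e$ is absolutely continuous with respect to the observed law of $X_{<v}$.

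This makes $\theta^g$ well defined. For discrete data it follows from the positivity assumption of Gilbert et al.

**Definition 1.** A *collider path* is a sequence $\gamma=(w_0,\dots,w_r)$ of distinct nodes, $r\ge1$, for which there are distinct hidden variables $W_1,\dots,W_r$ with
$$w_0\leftarrow W_1\to w_1\leftarrow W_2\to\cdots\leftarrow W_r\to w_r .$$
Its coefficient is $\varepsilon(\gamma)=\prod_{i=0}^r\varepsilon_{w_i}$. It is a *link* if $w_r$ is later than all its other nodes. A link is *active* if, under one of the laws $\mathsf G^e$ in Assumption 1, there is positive probability that $w_0$ is altered and $w_r$ is read.

For a given record, put $\beta_c=0$ if node $c$ is not read. Otherwise put
$$\beta_c=\min\Big\{1,\ \sum_\gamma\varepsilon(\gamma)\Big\},$$
where the sum is over links that start at an altered node and end at $c$. Define
$$b(e)=\min\Big\{\sum_c\mathsf E_{\mathsf G^e}[\beta_c],\ \Big(\sum_c\mathsf E_{\mathsf G^e}[\operatorname{artanh}^2\beta_c]\Big)^{1/2}\Big\}.$$
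This quantity depends only on the regime, the diagram, $\Gamma$ and the observed law.

**Theorem 1 (Path rule).** *Suppose the model has strength at most $\Gamma$ and Assumption 1 holds. If $0\le Y\le1$, then*
$$|\theta-\theta^g|\le b(\mathsf d^\star)+\sum_{\bar m}\lambda^g(\bar m)\,b(\mathsf d',\bar m).\tag{1}$$
*For any outcome, the right side bounds the total variation distance between the law of $Y(\bar A^{\mathsf d'},\bar J(\bar A^{\mathsf d^\star}))$ and its g-formula counterpart. In particular, if no link is active, then $\theta=\theta^g$ for every integrable outcome, however strong the confounding.*

*Proof.* See Section S3. ∎

The last statement contains the theorem of Gilbert et al. whenever their exchangeability assumption follows from the diagram by d-separation. Indeed, an active link either starts at a treatment, or starts at a mediator and ends at a non-mediator. In the second case, restart it at its last mediator. In both cases, cut it at the first node that is later than the starting node. The colliders on the remaining path all lie in the history of the starting node. The path therefore connects two errors that their assumption declares conditionally independent. Section 4 gives diagrams that violate their assumption and have no active link.

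### 3.2 The size of the identified set

Let $\Theta(\mathsf P,\Gamma)$ be the set of values of $\theta$ over all models with the given diagram, strength at most $\Gamma$, and observed law $\mathsf P$. It contains $\theta^g$, since one may take $k_v=p_v$. For lower bounds on its width we use a stronger assumption.

**Assumption 2 (Regularity).** The policies are contemporaneous and $0\le Y\le1$. No $\rho_v$ is a point mass, and every $p_v$ is positive everywhere. For each treatment node $v$ and history $h$, both policies map $\rho_v$ to a measure absolutely continuous with respect to $\rho_v$.

Assumption 2 implies Assumption 1 and gives $\lambda^g(\bar m)>0$ for all $\bar m$. Under it, the null sets of $\mathsf G^e$ do not depend on $\mathsf P$, so neither does the set of active links.

An error in the donor regime matters only if it reaches the mediators. This motivates the next definition.

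**Definition 2.** A link from $v$ to $c$ is *effective* if either of the following holds.

1. In some recipient regime, with positive $\mathsf G^e$-probability, $v$ is altered and $c$ is read.
2. In the donor regime, with positive $\mathsf G^{\mathsf d^\star}$-probability, $v$ is altered, $c$ is read, and the map $x\mapsto\mathsf G^{\mathsf d^\star}(\bar M\in\cdot\mid R_{<c},R_c=x)$ is not almost everywhere constant.

Effectiveness depends on $\mathsf P$ only through the design. Let $n_0$ be the number of effective links, and let
$$\omega(\Gamma)=\max\{\varepsilon(\gamma):\gamma\text{ is effective}\},$$
with $\omega=0$ if there are none.

**Theorem 2 (Order of the identified set).** *Fix the diagram, the policies and the design, and suppose Assumption 2 holds.*

*(a) Every $\theta\in\Theta(\mathsf P,\Gamma)$ satisfies $|\theta-\theta^g|\le2n_0\,\omega(\Gamma)$.*

*(b) There are finitely many nonzero signed measures $\nu_j$, absolutely continuous with respect to the design and not depending on the conditional law of $Y$, with the following property. If $\int\bar y\,d\nu_j\ne0$ for all $j$, then there is $\delta(\mathsf P)>0$ such that*
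$$\sup\Theta(\mathsf P,\Gamma)-\inf\Theta(\mathsf P,\Gamma)\ge\delta(\mathsf P)\,\omega(\Gamma)\qquad\text{for all }\Gamma\in[1,\infty]^K.$$
*No measure $\nu_j$ is needed if every effective link ends at $Y$.*

*Proof.* See Section S4. ∎

**Corollary 1 (Necessary and sufficient conditions).** *Consider laws satisfying Assumption 2, and let every $\Gamma_v$ exceed one, with $\Gamma_v=\infty$ allowed.*

*(a) For a given design, $\theta$ is point identified at every outcome law if and only if no link is effective.*

*(b) The parameter $\theta$ is point identified at every observed law if and only if no link is active.*

*Whenever $\theta$ is point identified, it equals $\theta^g$.*

*Proof.* See Section S5. ∎

### 3.3 Long follow-up and estimation

The second term in $b(e)$ shows that errors made at different times accumulate like a square root.

**Corollary 2.** *In the setting of (1), suppose each node shares a hidden parent with at most $\Delta\ge1$ other nodes. Suppose also that $\varepsilon_v\le\varepsilon\le1/(2\Delta)$ for all $v$, and that every active link has at least $\kappa\ge2$ nodes. Then*
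$$|\theta-\theta^g|\le5\sqrt K\,\Delta^{\kappa-1}\varepsilon^\kappa.$$

Neither the constant in (1) nor these exponents can be improved.

**Proposition 1.** *(a) For every $r\ge1$ and every choice of $r+1$ coefficients, there is a model with a single active link, having those coefficients, in which (1) is an equality with value $\varepsilon(\gamma)/2$.*

*(b) Fix $\kappa\ge2$ and $a>0$, and set $\sqrt\tau\,\varepsilon^\kappa=a$. There are models as in Corollary 2, with $\Delta\le2$ and $K=O(\tau)$, for which $\theta^g-\theta\to\Phi(a)-1/2$ as $\tau\to\infty$. Here $\Phi$ is the standard normal distribution function.*

The estimator of Gilbert et al. targets $\theta^g$. Theorem 2 determines how much confounding its confidence interval can tolerate.

**Corollary 3.** *Fix $\mathsf P$ satisfying the conditions of Theorem 2(b), and suppose the shortest effective link has $\kappa<\infty$ nodes. Suppose $\sqrt n(\hat\theta-\theta^g)$ converges in law to $N(0,\sigma^2)$, with $\sigma>0$ consistently estimated. The Wald interval has asymptotically nominal coverage of $\theta$, along all sequences of models with observed law $\mathsf P$ and coefficients at most $\varepsilon_n$, if and only if $\varepsilon_n=o(n^{-1/(2\kappa)})$.*

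Section S5 proves these three statements.

## 4 Illustration

Gilbert et al. study a policy $\mathsf d$ that replaces invasive ventilation ($A_t=2$) by noninvasive oxygen ($A_t=1$) and leaves the other levels alone. The mediator is acute kidney injury. Writing $\mathrm{id}$ for no intervention, their indirect effect is $\theta(\mathrm{id},\mathsf d)-\theta(\mathrm{id},\mathrm{id})$ and their direct effect is $\theta(\mathsf d,\mathsf d)-\theta(\mathrm{id},\mathsf d)$. We set censoring aside, impose Assumption 2, and consider three diagrams. Each violates their exchangeability assumption.

**Treatment–outcome confounding.** Let each $A_t$ share its own hidden variable with $Y$. The links are $(A_t,Y)$, and none is active in either term of the indirect effect. That effect is therefore identified, however strong the confounding. The direct effect is not identified. If all coefficients equal $\varepsilon$, its identified set has width of exact order $\varepsilon^2$. Its error is at most $\varepsilon^2$ times the expected number of altered treatment days under the g-formula.

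**Clinician preference.** Let one hidden variable affect all treatments, with $\tau\ge2$. Static policies discard every natural treatment, so their effects remain identified. The policy $\mathsf d$ alters one day's treatment and reads the next. Hence $\theta(\mathsf d,\mathsf d)$ generically has an identified set of width of order $\varepsilon^2$.

**Remote confounding of a mediator.** Let each pair of consecutive covariates $L_s,L_{s+1}$ share its own hidden variable. Let a single mediator $M_t$ share a further one with $L_{t-j}$. The shortest active link is $(M_t,L_{t-j},\dots,L_{t+1})$, which has $j+3$ nodes. For $\varepsilon<1$, summing over links gives
$$|\theta-\theta^g|\le\frac{\varepsilon^{j+3}}{1-\varepsilon}$$
for every length of follow-up. If $j=2$ and hidden variables can at most double any conditional density, then $\varepsilon=1/3$ and the bound is $1/162$.

## 5 Discussion

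Unmeasured confounding affects the interventional parameter only through links from what a regime alters to what it later reads. The absence of such links characterizes identification, and their coefficients determine the order of the error.

The results have limits. Theorem 2 gives the width of the identified set up to constants, and does not give its endpoints. Its lower bound needs Assumption 2 and excludes finitely many hyperplanes of outcome regressions. The upper bounds pass to direct and indirect effects by addition. The lower bounds pass to a contrast when its other term is identified, but errors in two unidentified terms may cancel. Finally, we have kept the saturated directed graph of Gilbert et al. Exclusion restrictions leave Theorem 1 valid, but may allow identification by a different formula.

# Supplementary Materials

## S1 Technical note on notation

Total variation distance is the largest difference in the probability of an event. For $x>0$, define
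$$T(x)=\frac{|\sqrt x-1|}{\sqrt x+1}=\tanh\Big(\frac{|\log x|}{4}\Big),\qquad T(\infty)=1.$$
This is the absolute value of Yule's coefficient of colligation. It increases on $[1,\infty]$ and satisfies
$$T(1/x)=T(x),\qquad T(xy)\le T(x)+T(y),\qquad T(\Gamma_v^2)=\varepsilon_v.$$

## S2 Two inequalities

The first lemma is the classical inequality mentioned in Section 1. We include a proof.

**Lemma 1.** *Let $F_1,F_2$ be positive random variables with $\sup F_i\le C_i\inf F_i<\infty$. Then*
$$T\Big(\frac{\mathsf E[F_1F_2]}{\mathsf EF_1\,\mathsf EF_2}\Big)\le T(C_1)\,T(C_2).$$

*Proof.* Rescale so that $1\le F_i\le C_i$, and put $x_i=\mathsf EF_i$. Call the ratio in the statement $\varrho$. Suppose first that $\varrho>1$, which forces $C_1,C_2>1$. The products $(F_1-1)(C_2-F_2)$ and $(C_1-F_1)(F_2-1)$ are nonnegative, so
$$\operatorname{Cov}(F_1,F_2)\le\min\{(x_1-1)(C_2-x_2),\ (C_1-x_1)(x_2-1)\}.$$
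Put $s_i=(1-1/x_i)/(1-1/C_i)\in[0,1]$ and $z=(\varrho-1)/\{(C_1-1)(C_2-1)\}$. Dividing by $x_1x_2$ gives $C_1z\le s_1(1-s_2)$ and $C_2z\le(1-s_1)s_2$. By the Cauchy–Schwarz inequality,
$$(\sqrt{C_1}+\sqrt{C_2})\sqrt z\le\sqrt{s_1(1-s_2)}+\sqrt{(1-s_1)s_2}\le1.$$
Hence $\sqrt\varrho\le(1+\sqrt{C_1C_2})/(\sqrt{C_1}+\sqrt{C_2})$, which is equivalent to the claim.

If $\varrho<1$, apply this to $F_1$ and $1/F_2$ under the probability measure tilted by $F_2$. The ratio becomes $1/\varrho$. The case $\varrho=1$ is trivial. ∎

A *weight* at node $v$ is a measurable function $a_v(U_v)$, bounded above and away from zero, with $\sup a_v\le\Gamma_v\inf a_v$.

**Lemma 2.** *In any diagram, let $S$ be a set of nodes with weights $(a_w)_{w\in S}$. Fix distinct $v,c\in S$ and further weights $a'_v,a'_c$. Write*
$$I(a_v,a_c)=\mathsf E\prod_{w\in S}a_w,$$
*holding the weights outside $\{v,c\}$ fixed. Then*
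$$T\Big(\frac{I(a_v,a_c)\,I(a'_v,a'_c)}{I(a'_v,a_c)\,I(a_v,a'_c)}\Big)\le\sum_\gamma\varepsilon(\gamma),$$
*where the sum is over collider paths from $v$ to $c$ with all nodes in $S$.*

*Proof.* We use induction on $|S|$, over all diagrams. Fix $U_v=u$. The remaining hidden variables are still independent, and each $a_w$ with $w\ne v$ becomes a weight $a_w^u$ in the reduced diagram obtained by deleting $v$ and its hidden parents. Put $I_u=\mathsf E\prod_{w\in S\setminus\{v\}}a_w^u$. Define $I'_u$ in the same way with $a'_c$ in place of $a_c$, and set
$$F_1(u)=a'_v(u)/a_v(u),\qquad F_2(u)=I'_u/I_u.$$
Tilt the law of $U_v$ by $a_v(u)I_u$. Under the tilted law, the cross ratio in the statement equals $\mathsf E[F_1F_2]/(\mathsf EF_1\,\mathsf EF_2)$. Since $\sup F_1/\inf F_1\le\Gamma_v^2$, Lemma 1 bounds the left side of the claim by
$$\varepsilon_v\sup_{u,\tilde u}T\big(F_2(u)/F_2(\tilde u)\big).\tag{S1}$$

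Call $w\in S\setminus\{v\}$ a neighbour if it shares a hidden parent with $v$. There are two cases.

Suppose $c$ is a neighbour. Each $F_2(u)$ is an average of values of $a'_c/a_c$, so $F_2(u)/F_2(\tilde u)\le\Gamma_c^2$. Thus (S1) is at most $\varepsilon_v\varepsilon_c$, the coefficient of the path $(v,c)$.

Suppose $c$ is not a neighbour. Then $a_c$ and $a'_c$ do not depend on $u$. Change the weights of the neighbours from $a_w^u$ to $a_w^{\tilde u}$ one at a time. This writes $F_2(u)/F_2(\tilde u)$ as a telescoping product, over neighbours $w$, of cross ratios for the pairs $(w,c)$ in the reduced diagram. By subadditivity of $T$ and the induction hypothesis, (S1) is at most
$$\varepsilon_v\sum_{w\text{ neighbour}}\ \sum_{\gamma\text{ from }w\text{ to }c}\varepsilon(\gamma),$$
where the paths lie in $S\setminus\{v\}$ and in the reduced diagram. They use no hidden parent of $v$. Prefixing $v$ therefore gives distinct collider paths from $v$ to $c$, which proves the claim.

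If there are no neighbours, then $F_2$ is constant and (S1) is zero. This observation and the first case cover $|S|=2$. ∎

## S3 The path rule (Theorem 1)

Fix a regime $e$ from Assumption 1, and let $\mathsf P^e$ be the true law of its record. Densities are taken with respect to $\rho_v$ at read nodes and a point mass at discarded nodes.

**Step 1: the two conditional densities.** Fix a record $R_{<c}$ after which $c$ is read. For $v<c$, define
$$a_v(u)=\begin{cases}k_v(R_v\mid B_{<v},u),&v\text{ read},\\ 1,&v\text{ discarded},\end{cases}\qquad a'_v(u)=k_v(B_v\mid B_{<v},u).$$
These functions agree unless $v$ is altered. Put
$$I(a,x)=\mathsf E\Big[k_c(x\mid B_{<c},U_c)\prod_{v<c}a_v(U_v)\Big],$$
and define $I(a',x)$ likewise.

Given the hidden variables, the private errors are independent. Thus the true density of $R_{<c}$ is $\mathsf E\prod_{v<c}a_v$, and the true conditional density $q_c(x)$ of $R_c$ is proportional to $I(a,x)$. Where $\mathsf E\prod_{v<c}a_v$ is zero or infinite, set $q_c=p_c$. This convention does not change $\mathsf P^e$.

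Similarly, $p_c(x)=p_c(x\mid B_{<c})$ is proportional to $I(a',x)$. By Assumption 1, this holds $\mathsf G^e$-almost surely, with a positive and finite normalizing constant.

**Step 2: comparison at one node.** Suppose $\beta_c<1$, and put $\Lambda=\{(1+\beta_c)/(1-\beta_c)\}^2$, so that $T(\Lambda)=\beta_c$. We claim that, for all $x,x'$,
$$I(a,x)\,I(a',x')\le\Lambda\,I(a,x')\,I(a',x).\tag{S2}$$

Assume first that all the functions involved are bounded above and away from zero. They are then weights. Change $a_v$ to $a'_v$ one altered node at a time. At each change apply Lemma 2 with $S=\{1,\dots,c\}$, using $k_c(x\mid B_{<c},\cdot)$ and $k_c(x'\mid B_{<c},\cdot)$ as the two weights at $c$. Collider paths in $S$ that end at $c$ are exactly the links ending at $c$. Subadditivity of $T$ now gives (S2).

In general, replace each function $a$ by $\min(a,n)+\eta$. This produces weights for the same $\Gamma$. Let $\eta\downarrow0$ by bounded convergence, and then $n\uparrow\infty$ by monotone convergence. This proves (S2).

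Integrating (S2) over $x\in E$ and $x'\notin E$ shows that the odds ratio of any event under $q_c$ and $p_c$ is at most $\Lambda$. Two probabilities with odds ratio at most $\Lambda$ differ by at most $T(\Lambda)$. Hence
$$\operatorname{TV}(q_c,p_c)\le\beta_c.\tag{S3}$$

Inequality (S2) also shows that $q_c$ and $p_c$ have the same null sets, and that $\ell=\log(q_c/p_c)$ lies almost everywhere in an interval of length $\log\Lambda=4\operatorname{artanh}\beta_c$. Hoeffding's lemma states that a variable $\ell$ confined to an interval of length $s$ satisfies $\log\mathsf Ee^\ell\le\mathsf E\ell+s^2/8$. Under $p_c$ we have $\mathsf Ee^\ell=1$, so
$$\operatorname{KL}(p_c\,\|\,q_c)\le2\operatorname{artanh}^2\beta_c.\tag{S4}$$
Both bounds are trivial if $\beta_c=1$. At a discarded node, take $q_c$ and $p_c$ to be the same point mass, so both bounds hold there too.

**Step 3: comparison of the records.** The densities of $\mathsf P^e$ and $\mathsf G^e$ both dominate $\prod_c\min(q_c,p_c)$. Telescoping and (S3) give
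$$\operatorname{TV}(\mathsf P^e,\mathsf G^e)\le1-\int\prod_c\min(q_c,p_c)=\sum_c\int\Big\{\prod_{v<c}\min(q_v,p_v)\Big\}\operatorname{TV}(q_c,p_c)\le\sum_c\mathsf E_{\mathsf G^e}[\beta_c].$$
Pinsker's inequality $\operatorname{TV}^2\le\operatorname{KL}/2$, the chain rule for relative entropy, and (S4) give
$$\operatorname{TV}(\mathsf P^e,\mathsf G^e)^2\le\sum_c\mathsf E_{\mathsf G^e}[\operatorname{artanh}^2\beta_c].$$
Thus $\operatorname{TV}(\mathsf P^e,\mathsf G^e)\le b(e)$.

**Step 4: combining the regimes.** For $0\le Y\le1$, write
$$\theta-\theta^g=\sum_{\bar m}\lambda^g(\bar m)\{\varphi(\bar m)-\varphi^g(\bar m)\}+\sum_{\bar m}\{\lambda(\bar m)-\lambda^g(\bar m)\}\varphi(\bar m).\tag{S5}$$
In absolute value, the first sum is at most $\sum_{\bar m}\lambda^g(\bar m)b(\mathsf d',\bar m)$. The second is at most $\operatorname{TV}(\lambda,\lambda^g)\le b(\mathsf d^\star)$, since $0\le\varphi\le1$. This proves (1).

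Applying (1) to indicators of outcome events gives the total variation statement. If no link is active, every $\beta_c$ vanishes almost surely, so the two outcome laws coincide. ∎

## S4 Order of the identified set (Theorem 2)

### Part (a)

For a recipient regime, $b(e)\le\sum_c\mathsf E_{\mathsf G^e}[\beta_c]\le n_0\omega(\Gamma)$.

For the donor regime, fix a set $E$ of mediator trajectories, and let $Q_c=\mathsf G^{\mathsf d^\star}(\bar M\in E\mid R_{\le c})$. Under Assumption 2, $\mathsf P^{\mathsf d^\star}$ is absolutely continuous with respect to $\mathsf G^{\mathsf d^\star}$. Replacing $q_c$ by $p_c$ from the last node backward gives
$$\lambda(E)-\lambda^g(E)=\sum_c\mathsf E_{\mathsf P^{\mathsf d^\star}}\Big[\mathbb 1\{c\text{ read}\}\int Q_c(R_{<c},x)\{q_c(x)-p_c(x)\}\,\rho_c(dx)\Big].$$
The integral vanishes when $Q_c(R_{<c},\cdot)$ is almost everywhere constant. Otherwise (S3) bounds its absolute value by $\beta_c$, and almost surely every link counted in $\beta_c$ is then effective. Hence $\operatorname{TV}(\lambda,\lambda^g)\le n_0\omega(\Gamma)$. Substitution in (S5) proves (a).

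### Part (b)

There are finitely many effective links. It therefore suffices to obtain, for each of them, a lower bound proportional to its coefficient, at the cost of at most one measure $\nu_j$.

Fix an effective link ending at $c$, and a regime $e$ that makes it effective. Write $\mathsf d_w$ for the assignment rule of $e$ at any node $w$. Let $\mathcal E$ be the event that $c$ is read. In the donor case, include in $\mathcal E$ the nonconstancy condition of Definition 2. Because the policies are contemporaneous, $\mathcal E$ is determined by $B_{<c}$.

**Step 1: shortening the link.** Extend $\mathsf G^e$ by drawing natural values from $p_w$ at discarded nodes as well. The joint law of $(N,B)$ is a product of kernels, the one at $w$ depending on the past only through $B_{<w}$. Consequently, given $B$, the $N_w$ are independent, with laws $\pi_w$ that depend only on $B_{\le w}$.

On a subset of $\mathcal E$ of positive probability, the first node of the link has $\pi_w$ different from the point mass at $B_w$. This includes the case where that node is discarded, since then $\pi_w=p_w(\cdot\mid B_{<w})$ is nondegenerate.

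Moving along the link, take the last node other than $c$ with this property. On a further subset $\mathcal E'$ of positive probability it is a fixed node $v$. Replace the link by its portion $\gamma=(w_0=v,\dots,w_r=c)$. This cannot decrease its coefficient, for any $\Gamma$. On $\mathcal E'$, every interior node $w$ of $\gamma$ has $\pi_w$ equal to the point mass at $B_w$.

For $w\in\gamma\setminus\{c\}$, choose a set $E_w$ from a countable generating algebra of the state space, and put
$$g_w(x,h)=\mathbb 1\{x\in E_w\}-p_w(E_w\mid h),\qquad g_w(\dagger,h)=0.$$
Define
$$\Xi=\prod_{w\in\gamma\setminus\{c\}}g_w(R_w,B_{<w})-\prod_{w\in\gamma\setminus\{c\}}g_w(B_w,B_{<w}),\qquad D(B_{<c})=\mathsf E_{\mathsf G^e}[\Xi\mid B_{<c}].$$
On $\mathcal E'$, conditional independence gives
$$D=\big[\pi_v(E_v)-\mathbb 1\{B_v\in E_v\}\big]\prod_{i=1}^{r-1}g_{w_i}(B_{w_i},B_{<w_i}).$$
At each point of $\mathcal E'$, every factor is nonzero for some choice of its set. There are only countably many choices. We can therefore fix the sets so that $D\ne0$ on a subset of $\mathcal E'$ of positive probability.

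**Step 2: models with observed law $\mathsf P$.** Let the hidden variables $W_1,\dots,W_r$ of $\gamma$ be independent uniform signs. Set
$$s_{w_0}=W_1,\qquad s_{w_i}=W_iW_{i+1}\ \ (0<i<r),\qquad s_{w_r}=W_r.$$
For a subset $S$ of the nodes of $\gamma$,
$$\mathsf E\prod_{w\in S}s_w=\begin{cases}1,&S\text{ is empty or all of }\gamma,\\0,&\text{otherwise.}\end{cases}\tag{S6}$$

Let $g_c(x,h)$ satisfy $|g_c|\le1$ and have mean zero under $p_c(\cdot\mid h)$. Put $g_c(\dagger,h)=0$ and
$$\eta(h)=\prod_{w\in\gamma\setminus\{c\}}\varepsilon_w\,g_w(h_w,h_{<w}).$$
For $t\in[-1,1]$, define a model by
$$k_w=\begin{cases}p_w\,(1+\varepsilon_ws_wg_w),&w\in\gamma\setminus\{c\},\\ p_c\,\{1+\tfrac12t\varepsilon_c\,g_c\,(s_c-\eta)\},&w=c,\\ p_w,&w\notin\gamma.\end{cases}$$
Each $k_w$ is a density, and $k_w/p_w\in[1-\varepsilon_w,1+\varepsilon_w]$. The model therefore has strength at most $\Gamma$.

Expand the product of these densities and apply (S6). For any regime that visits $c$, the likelihood ratio of the true law of the record to its g-formula law is exactly
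$$1+z\,g_c(R_c,B_{<c})\,\Xi,\qquad z=\tfrac12t\,\varepsilon(\gamma).\tag{S7}$$
For a regime that stops before $c$, the ratio is one. Without intervention $\Xi=0$, so the observed law is $\mathsf P$.

By (S7), both $\varphi$ and $\lambda$ are affine in $z$. Thus $\theta$ is a polynomial $\theta(z)$ of degree at most two, whose coefficients do not depend on $\Gamma$. Taking $t=\pm1$ gives
$$\sup\Theta(\mathsf P,\Gamma)-\inf\Theta(\mathsf P,\Gamma)\ge\varepsilon(\gamma)\,|\dot\theta|,\tag{S8}$$
where a dot denotes the derivative at $z=0$. It remains to choose $g_c$ so that $\dot\theta\ne0$.

**Step 3: choice of $g_c$.** Given a $[0,1]$-valued function $Q$ of $B_{\le c}$, take
$$g_c(x,h)=\operatorname{sign}D(h)\,\Big\{Q(h,\mathsf d_c(x,h))-\int Q(h,\mathsf d_c(x',h))\,p_c(x'\mid h)\,\rho_c(dx')\Big\}.$$
Under $\mathsf G^e$, the variables $R_c$ and $R_{<c}$ are independent given $B_{<c}$. By (S7), the derivative in $z$ of the true mean of $Q$ in regime $e$ is
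$$\mathsf E_{\mathsf G^e}\big[\,|D|\operatorname{Var}_{\mathsf G^e}(Q\mid B_{<c})\big].\tag{S9}$$

Suppose first that $c=Y$, so that $e=(\mathsf d',\bar m)$ for some $\bar m$. Take $Q=Y$, and set $D(h)=0$ when the mediators in $h$ differ from $\bar m$. The conditional variance of $Y$ is positive, so (S9) gives $\dot\varphi(\bar m)>0$. The other values of $\varphi$, and all of $\lambda$, are unchanged. Hence $\dot\theta=\lambda^g(\bar m)\dot\varphi(\bar m)>0$.

Suppose now that $c$ precedes $Y$. We choose $Q$ as follows.

- If $e$ is the donor regime, take $Q=\mathsf G^e(\bar M=\bar m\mid B_{\le c})$. By the definition of $\mathcal E$, (S9) is positive for some $\bar m$. Thus $\dot\lambda(\bar m)>0$.
- If $e=(\mathsf d',\bar m)$, take $Q=\mathbb 1\{B_c\in E\}$. On $\mathcal E$ the rule $\mathsf d_c(\cdot,B_{<c})$ is not almost everywhere constant. So (S9) is positive for some $E$ in a countable generating algebra.

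Let $\Psi_{z,\bar m}$ be the true law of the assigned history before $Y$ in regime $(\mathsf d',\bar m)$. Let $\nu$ be the derivative at zero of $\sum_{\bar m}\lambda_z(\bar m)\Psi_{z,\bar m}$. The outcome kernel is unchanged, so
$$\dot\theta=\int\bar y\,d\nu.$$
The construction of $\nu$ uses only the design, and $\nu$ is absolutely continuous with respect to it.

We claim that $\nu\ne0$. The mediator marginal of $\nu$ is $\dot\lambda$, which settles the claim whenever $\dot\lambda\ne0$, and in particular in the donor case. Otherwise we are in the recipient case with $\dot\lambda=0$. The restriction of $\nu$ to histories with mediators $\bar m$ is then $\lambda^g(\bar m)\dot\Psi_{\bar m}$, which is nonzero by (S9).

Include this $\nu$ among the $\nu_j$. Then (S8) gives the required bound for this link. Taking $\delta(\mathsf P)$ to be the smallest of the finitely many values $|\dot\theta|$ completes the proof. ∎

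## S5 Corollaries and attainment of the bounds

**Proof of Corollary 1.** Sufficiency follows from Theorem 2(a) for part (a), and from Theorem 1 for part (b). The final assertion holds because $\theta^g\in\Theta(\mathsf P,\Gamma)$.

For necessity in (a), suppose some link is effective, so that $\omega(\Gamma)>0$. Multiply the outcome density by $1+\psi(h)\{y-\bar y(h)\}$, where $\|\psi\|_\infty<1/2$. This preserves Assumption 2 and changes $\int\bar y\,d\nu_j$ by
$$\int\psi(h)\operatorname{Var}(Y\mid h)\,\nu_j(dh),$$
which is a nonzero continuous linear functional of $\psi$. Finitely many hyperplanes cannot cover a ball. Some $\psi$ therefore makes every $\int\bar y\,d\nu_j$ nonzero, and Theorem 2(b) applies.

For necessity in (b), it suffices to find a design at which a given active link is effective. Any design works if the link is active in a recipient regime or ends at a mediator. Otherwise it is active in the donor regime and ends at a non-mediator $c$ preceding $M_\tau$.

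In that case, choose $E$ from a countable generating algebra so that, with positive probability, the first node of the link is altered and $0<\mathsf G^{\mathsf d^\star}(B_c\in E\mid B_{<c})<1$. This property does not depend on the positive design used. Now give the variables before $M_\tau$ independent laws $\rho_v$. Give $M_\tau$ one positive law when $X_c\in E$ and a different positive law otherwise. The link is effective at this design. ∎

**Proof of Corollary 2.** At most $\Delta^{j-1}$ links with $j$ nodes end at a given node. Almost surely, therefore,
$$\beta_c\le\sum_{j\ge\kappa}\Delta^{j-1}\varepsilon^j\le2\Delta^{\kappa-1}\varepsilon^\kappa\le\tfrac12.$$
On $[0,1/2]$ we have $\operatorname{artanh}x\le1.1x$. Each $b(e)$ is thus at most $2.2\sqrt K\,\Delta^{\kappa-1}\varepsilon^\kappa$, and (1) gives the result. ∎

**Proof of Proposition 1.** Let $\mathsf d'$ be the policy of Section 4 and let $\mathsf d^\star=\mathrm{id}$. Take a link $\gamma$ from a treatment $v$ to a later node $c$, whose interior nodes are covariates preceding $v$. The treatment takes only the values 1 and 2, coded as $\xi_v=1$ and $\xi_v=-1$. The other nodes of the link are signs $\xi_w$. With $s_w$ as in (S6), set
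$$\Pr(\xi_w=x\mid\text{past},U_w)=\tfrac12(1+\varepsilon_ws_wx)\quad(w\ne c),$$
$$\Pr(\xi_c=x\mid\text{past},U_c)=\tfrac12\Big(1+\varepsilon_cs_cx\prod_{w\text{ interior}}\xi_w\Big).$$
All other variables are independent noise with no hidden parents.

By (S6), the link variables before $c$ are independent uniform signs, and the observed regression of $\xi_c$ on its past is $\varepsilon(\gamma)\xi_v$. The policy sets $\xi_v=1$. The g-formula mean of $\xi_c$ is therefore $\varepsilon(\gamma)$. Its true mean is zero, because no mechanism depends on the assigned treatment.

For (a), let $c$ be the outcome, with $Y=(1+\xi_c)/2$. Then $\theta^g-\theta=\varepsilon(\gamma)/2$. The only active link is $\gamma$, and $v$ is altered with probability $1/2$. The right side of (1) is thus also $\varepsilon(\gamma)/2$.

For (b), place an independent copy of this construction at each time $t$. Use $v=A_t$, $c=Z_t$, and $\kappa-2$ components of $L_t$ as interior nodes, with all coefficients equal to $\varepsilon$. Let $Y=\mathbb 1\{\sum_tZ_t>0\}$. The $Z_t$ are independent signs with mean zero under the true law, and with mean $\varepsilon^\kappa=a/\sqrt\tau$ under the g-formula. The central limit theorem gives $\theta\to1/2$ and $\theta^g\to\Phi(a)$. ∎

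**Proof of Corollary 3.** Here $\omega=\varepsilon_n^\kappa$. By Theorem 2, the supremum of $|\theta-\theta^g|$ over the compatible models lies between $\delta(\mathsf P)\varepsilon_n^\kappa/2$ and $2n_0\varepsilon_n^\kappa$. The law of the interval depends only on $\mathsf P$.

If $\sqrt n\,\varepsilon_n^\kappa\to0$, the bias is negligible and coverage tends to the nominal level. Otherwise, along a subsequence, there are compatible models for which $\sqrt n\,|\theta-\theta^g|$ tends to a limit in $(0,\infty]$. For these models the limiting coverage is strictly below nominal. ∎
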